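\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\alph*.}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bu}{\bullet}
\newcommand{\e}{\epsilon}
\newcommand{\sand}{\mathbin{{}_{\circ}\!{\wedge}}}
\newcommand{\sor}{\mathbin{{}^{\circ}\!{\vee}}}
\newcommand{\sel}{\trianglelefteq}
\newcommand{\ser}{\trianglerighteq}
\newcommand{\se}{\mathrm{se}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\seek}{{\downarrow}}
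\newcommand{\fr}{\mathbf{fr}}
\newcommand{\rp}{\mathbf{rp}}
\newcommand{\cn}{\mathbf{cr}}
\newcommand{\mem}{\mathbf{mem}}
\newcommand{\st}{\mathbf{st}}
\newcommand{\SAT}{\mathbf{SAT}}
\newcommand{\FAL}{\mathbf{FAL}}
\newcommand{\PSAT}{\mathbf{PathSat}}
\newcommand{\PFAL}{\mathbf{PathFal}}

\title{Satisfiability and Path-Satisfiability in Short Circuit Logic:\\
A Short Proof of Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Short Circuit Logic, a formula is evaluated from left to right, and
evaluating an atom may change the values of later atoms. In 't Veld proved that
satisfiability over free, repetition-proof, contractive, memorizing and static
valuation algebras is described by just three kinds of paths through the
evaluation tree of a formula. In particular, repetition-proof and contractive
satisfiability coincide, as do memorizing and static satisfiability.

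This paper gives a short, self-contained proof of that theorem by using the
paths themselves as valuations. An atom is evaluated by looking up its first
occurrence in the path. Its side-effect is to drop the first segment, to skip
ahead to that occurrence, or to do nothing. These choices give a free, a
contractive and a static algebra, in which a satisfying path of the
corresponding kind is a satisfying valuation. The proof also covers
falsifiability and recovers the original bounds on the size of the algebras.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A condition in a program can succeed even though it looks contradictory. Take
the following fragment, which polls a device twice before starting it.
\begin{verbatim}
if ( !ready() && !ready() && start() && ready() ) { ... }
\end{verbatim}
The body is reached if the four calls answer false, false, true and true, which
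is quite possible when \texttt{start()} has a side-effect. There are two ways to
show that such a condition is satisfiable. We can exhibit a machine, called a
\emph{valuation algebra}, with a state in which the condition succeeds. Or we
can just list the calls and their answers, which gives a \emph{valuation path}.
Every run of a machine produces a list. For the converse we must build a machine
from a list, and this machine must obey, in all of its states, whatever laws we
have imposed on side-effects.

Valuation algebras and the laws used here are due to Bergstra and Ponse
\cite{propalg}, who also consider satisfiability and its complexity. The
associated short-circuit logics are developed in \cite{scl}. Evaluation trees
were proposed by Staudt \cite{staudt}, and paths through them appear in
\cite{trees}. In \emph{Satisfiability of Short Circuit Logic} \cite{veld},
in~'t~Veld proved that satisfiability for five collections of valuation algebras
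is equivalent to satisfiability for three kinds of paths (Theorems~4.18 and~4.31
and Corollary~4.32 there). We know of no other proof of the full result.

Most of the work in \cite{veld} goes into building the machine. For each path,
an algebra is constructed whose states are numbered by a norm of the path; in the
contractive case the path is first contracted. An induction on formulas then
shows that the construction is correct on the middle part of every decomposition
$P_1 \cdot P_2 \cdot P_3$ of the path.

We prove the same theorem without these devices, by separating two questions:
\begin{itemize}
\item \emph{How do the paths that a valuation follows determine the value of a
formula?}
\item \emph{Which paths can a valuation follow, given the laws of its algebra?}
\end{itemize}
The first question has one answer for all algebras, and that answer serves both
directions of the theorem. The second does not involve formulas or trees. We
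answer it with three fixed algebras whose valuations are paths. The key case is
the contractive one, where the side-effect of an atom is to skip ahead to its
first occurrence. Skipping twice is the same as skipping once, and the
contractive laws follow directly from this.

Sections~\ref{sec:prelim} and~\ref{sec:eval} recall the definitions. The proof is
in Section~\ref{sec:path} and uses no result from the literature.
Section~\ref{sec:haskell} writes the three algebras in Haskell, and
Section~\ref{sec:concl} compares the two proofs.

\section{Preliminaries}\label{sec:prelim}

The definitions in Sections~\ref{sec:prelim}, \ref{sec:eval}
and~\ref{sec:paths} are those of \cite{veld}, in slightly shorter notation.

\subsection{Formulas}

Let $\A$ be any set of \emph{atoms}. The letters $a$, $c$ and $u$ stand for
atoms, and $b$ and $r$ for the truth values $\T$ and $\F$. \emph{Formulas} are
generated by
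\[
x ::= \T \mid a \mid \neg x \mid x \sand x,
\]
where $\sand$ is short-circuit conjunction. As usual, the formula $\F$ is short
for $\neg\T$, and $x \sor y$ for $\neg(\neg x \sand \neg y)$.

\subsection{Evaluation Trees}

A \emph{tree} is either a leaf $\T$ or $\F$, or a node $X_\T \sel a \ser X_\F$
with an atom $a$ at the root and two subtrees, which we index by truth values.
We write $X[Y_\T, Y_\F]$ for the outcome of replacing every leaf $r$ of $X$ by
the tree $Y_r$, so that
\[
r[Y_\T,Y_\F] = Y_r, \qquad
(X_\T \sel a \ser X_\F)[Y_\T,Y_\F]
  = X_\T[Y_\T,Y_\F] \sel a \ser X_\F[Y_\T,Y_\F].
\]

\begin{definition}
Each formula $x$ has an \emph{evaluation tree} $\se(x)$, given by
\begin{align*}
\se(\T) &= \T, & \se(\neg x) &= \se(x)[\F,\T], \\
\se(a) &= \T \sel a \ser \F, & \se(x \sand y) &= \se(x)[\se(y),\F].
\end{align*}
\end{definition}

\section{Evaluation and Satisfiability}\label{sec:eval}

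\subsection{Valuation Algebras}

\begin{definition}\label{def:va}
A \emph{valuation algebra} consists of a non-empty set $V$ of \emph{valuations}
and, for each $a \in \A$ and $H \in V$, an \emph{evaluation} $a/H \in \{\T,\F\}$
and a \emph{derivative} $a \bu H \in V$. Both extend to formulas:
\begin{align*}
\T/H &= \T, & \T \bu H &= H, \\
(\neg x)/H &= \neg(x/H), & (\neg x) \bu H &= x \bu H, \\
(x \sand y)/H &=
  \begin{cases} y/(x \bu H) & \text{if } x/H = \T, \\
                \F & \text{if } x/H = \F, \end{cases}
&
(x \sand y) \bu H &=
  \begin{cases} y \bu (x \bu H) & \text{if } x/H = \T, \\
                x \bu H & \text{if } x/H = \F. \end{cases}
\end{align*}
\end{definition}

Thus $a/H$ is the answer to the call $a$ in state $H$, and $a \bu H$ is the state
after the call. We let $\bu$ associate to the right.

\begin{definition}\label{def:laws}
The collection $\fr$ (\emph{free}) contains every valuation algebra. Each
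collection below consists of those members of the preceding one that obey the
listed laws for all $a,c \in \A$ and all valuations $H$.
\[
\begin{array}{lll}
\rp  & \text{(\emph{repetition-proof})} & a/(a \bu H) = a/H \\[2pt]
\cn  & \text{(\emph{contractive})}      & a \bu a \bu H = a \bu H \\[2pt]
\mem & \text{(\emph{memorizing})}       & a/(c \bu a \bu H) = a/H, \quad
                          a \bu c \bu a \bu H = c \bu a \bu H \\[2pt]
\st  & \text{(\emph{static})}           & a/(c \bu H) = a/H
\end{array}
\]
Hence $\st \subseteq \mem \subseteq \cn \subseteq \rp \subseteq \fr$.
\end{definition}

\subsection{Satisfiability}

\begin{definition}
For a collection $K$ and a formula $x$, we write $\SAT_K(x)$ if $x/H = \T$ for
some valuation $H$ of some algebra in $K$. Falsifiability, $\FAL_K(x)$, is the
same with $x/H = \F$.
\end{definition}

\section{Path-Satisfiability}\label{sec:path}

\subsection{Valuation Paths}\label{sec:paths}

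\begin{definition}
A \emph{valuation path}, or \emph{path}, is a finite sequence
$P = \langle (u_1,b_1), \dots, (u_n,b_n) \rangle$ of \emph{segments}
$(u_i,b_i) \in \A \times \{\T,\F\}$. It is \emph{repetition-proof} if adjacent
segments with the same atom have the same truth value, and \emph{memorizing} if
any two segments with the same atom do.
\end{definition}

We write $\e$ for the empty path and $\cdot$ for concatenation.

\begin{definition}
The \emph{result} $P : X$ of a path on a tree is given by
\[
\e : r = r, \qquad
((a,b) \cdot Q) : (X_\T \sel a \ser X_\F) = Q : X_b,
\]
and is undefined when these rules yield no value. We write $\PSAT_\fr(x)$ if
$P : \se(x) = \T$ for some path $P$. If $P$ can be chosen repetition-proof we
write $\PSAT_\rp(x)$, and if it can be chosen memorizing, $\PSAT_\mem(x)$. The
three versions of $\PFAL$ are the same with result $\F$.
\end{definition}

\subsection{Following a Path}

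A valuation follows a path if, when asked the atoms of the path in order, it
gives the listed answers.

\begin{definition}\label{def:follow}
In a valuation algebra, every valuation \emph{follows} $\e$, and $H$
\emph{follows} $(a,b) \cdot Q$ if and only if $a/H = b$ and $a \bu H$ follows
$Q$.
\end{definition}

The next proposition answers our first question. Its proof is the only place
where we look inside a formula or a tree. The `only if' half corresponds to the
evaluation paths of \cite[Propositions~4.15 and~4.16]{veld}, and
equation~\eqref{eq:se} is a form of the reduction to basic forms in
\cite[Lemma~3.2 and Theorem~4.1]{propalg}.

\begin{proposition}\label{prop:value}
Let $H$ be a valuation in any valuation algebra, $x$ a formula and $r$ a truth
value. Then $x/H = r$ if and only if $H$ follows a path $P$ with
$P : \se(x) = r$.
\end{proposition}

\begin{proof}
We let a valuation walk down a tree, and record the leaf and the valuation at
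which it ends:
\[
\run(r,H) = (r,H), \qquad
\run(X_\T \sel a \ser X_\F,\, H) = \run(X_{a/H},\, a \bu H).
\]
By induction on $X$,
\begin{equation}\label{eq:subst}
\run(X,H) = (r,G) \quad\Longrightarrow\quad
\run(X[Y_\T,Y_\F],H) = \run(Y_r,G).
\end{equation}
Indeed, if $X$ is a leaf then $X = r$ and $G = H$. If $X$ has root $a$, then the
two walks continue from $a \bu H$ in $X_{a/H}$ and $X_{a/H}[Y_\T,Y_\F]$
respectively, where the induction hypothesis applies.

Next, by induction on $x$, for all $H$,
\begin{equation}\label{eq:se}
\run(\se(x),H) = (x/H,\; x \bu H).
\end{equation}
For $\T$ and for atoms this is the definition of $\run$. If it holds for $x$ and
$y$, then \eqref{eq:subst} gives
$\run(\se(\neg x),H) = (\neg(x/H),\, x \bu H)$ and
\[
\run(\se(x \sand y),H) =
\begin{cases}
\run(\se(y), x \bu H) = (y/(x \bu H),\; y \bu x \bu H) & \text{if } x/H = \T, \\
\run(\F, x \bu H) = (\F,\; x \bu H) & \text{if } x/H = \F,
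\end{cases}
\]
in agreement with Definition~\ref{def:va}.

It remains to see that $\run(X,H)$ has first component $r$ if and only if $H$
follows a path with result $r$ on $X$. If $X$ is a leaf, then only $\e$ has a
result on $X$; this result is $X$, and $H$ follows $\e$. If $X$ has root $a$, the
paths in question are exactly the paths $(a, a/H) \cdot Q$ such that $a \bu H$
follows $Q$ and $Q : X_{a/H} = r$. So the claim holds by induction on $X$.
\end{proof}

We turn to the second question. The laws of an algebra restrict the paths that
can be followed in it. This is the content of \cite[Proposition~4.17]{veld}, and
the invariant in part~b is that of \cite[Proposition~B.1]{veld}.

\begin{proposition}\label{prop:laws}
Suppose that a valuation $H$ of the algebra $V$ follows the path $P$.
\begin{enumerate}
\item If $V$ is in $\rp$, then $P$ is repetition-proof.
\item If $V$ is in $\mem$, then $P$ is memorizing.
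\end{enumerate}
\end{proposition}

\begin{proof}
Let $P = \langle (u_1,b_1), \dots, (u_n,b_n) \rangle$. Put $H_1 = H$ and
$H_{i+1} = u_i \bu H_i$, so that $b_i = u_i/H_i$.

(a.) If $u_{i+1} = u_i$, then $b_{i+1} = u_i/(u_i \bu H_i) = u_i/H_i = b_i$.

(b.) Fix $i$ and let $a = u_i$. We claim that $a \bu H_j = H_j$ and $a/H_j = b_i$
for $i < j \le n$. For $j = i+1$ this holds because $V$ is contractive. If it
holds for some $j < n$, then $H_{j+1} = u_j \bu a \bu H_j$, so the two memorizing
laws give $a \bu H_{j+1} = H_{j+1}$ and $a/H_{j+1} = a/H_j = b_i$. This proves
the claim. In particular, if $j > i$ and $u_j = a$, then $b_j = b_i$.
\end{proof}

\subsection{Paths as Valuations}

Conversely, given a path, we need a valuation that follows it. We take the path
itself.

\begin{definition}\label{def:three}
Let $P \seek a$ be the suffix of $P$ that starts at the first segment with atom
$a$, or $\e$ if there is no such segment. The algebras $V_\fr$, $V_\cn$ and
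$V_\st$ each have all paths as their valuations. They share the evaluation
\[
a/P = \T \quad\Longleftrightarrow\quad P \seek a \text{ begins with } (a,\T),
\]
and differ only in the derivative:
\[
a \bu P =
\begin{cases}
P \text{ without its first segment ($\e$ if $P = \e$)} & \text{in } V_\fr, \\
P \seek a & \text{in } V_\cn, \\
P & \text{in } V_\st.
\end{cases}
\]
\end{definition}

The algebras $V_\fr$ and $V_\st$ reuse two ideas from \cite[Section~4.3]{veld}:
advancing one position per call, and never changing state. The algebra $V_\cn$
replaces the contraction of paths used there. For earlier algebras whose states
encode future answers, as functions on strings of atoms, see \cite{hma}.

\begin{proposition}\label{prop:member}
The algebra $V_\cn$ is contractive and the algebra $V_\st$ is static.
\end{proposition}

\begin{proof}
We have $(P \seek a) \seek a = P \seek a$. In $V_\cn$ this says that
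$a \bu a \bu P = a \bu P$. It also gives $a/(a \bu P) = a/P$, since $a/P$ depends
only on $P \seek a$. In $V_\st$ every derivative is the identity, so all laws of
Definition~\ref{def:laws} hold.
\end{proof}

\begin{example}
With $a$ for \texttt{ready()} and $c$ for \texttt{start()}, the path from the
introduction is $P = \langle (a,\F),(a,\F),(c,\T),(a,\T) \rangle$. In $V_\cn$,
the four calls give the following answers and transitions:
\[
P \xrightarrow{\;a.\F\;} P \xrightarrow{\;a.\F\;} P
  \xrightarrow{\;c.\T\;} \langle (c,\T),(a,\T) \rangle
  \xrightarrow{\;a.\T\;} \langle (a,\T) \rangle .
\]
The valuation waits while an atom is repeated, and catches up when the atom
changes.
\end{example}

\begin{lemma}\label{lem:self}
\leavevmode
\begin{enumerate}
\item In $V_\fr$, every path follows itself.
\item In $V_\cn$, every repetition-proof path follows itself.
\item In $V_\st$, every memorizing path follows itself.
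\end{enumerate}
\end{lemma}

\begin{proof}
The empty path is always followed, so let $P$ begin with $(a,b)$. For the first
two parts we use induction on the length of $P$.

(a.) Write $P = (a,b) \cdot Q$. Then $a/P = b$, and $a \bu P = Q$ follows $Q$ by
induction.

(b.) As $P$ is repetition-proof, it consists of one or more copies of $(a,b)$
and then a repetition-proof path $Q$ that does not begin with the atom $a$. Since
$a/P = b$ and $a \bu P = P$, the valuation $P$ follows these copies without
changing. It remains to show that $P$ follows $Q$. This is clear if $Q = \e$.
Otherwise $Q$ begins with an atom $c \ne a$, so $P \seek c = Q = Q \seek c$. Hence
$c/P = c/Q$ and $c \bu P = c \bu Q$. By Definition~\ref{def:follow}, $P$ therefore
follows $Q$ if and only if $Q$ follows $Q$, which it does by induction.

(c.) The valuation remains $P$ throughout. For each segment $(u_i,b_i)$ of $P$,
the first segment with atom $u_i$ also has truth value $b_i$, so $u_i/P = b_i$.
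\end{proof}

\subsection{Satisfiability and Path-Satisfiability}

Both questions are now answered, and in~'t~Veld's theorem follows.

\begin{theorem}\label{thm:main}
For every formula $x$:
\begin{enumerate}
\item $\SAT_\fr(x) \iff \PSAT_\fr(x)$;
\item $\SAT_\rp(x) \iff \PSAT_\rp(x) \iff \SAT_\cn(x)$;
\item $\SAT_\mem(x) \iff \PSAT_\mem(x) \iff \SAT_\st(x)$.
\end{enumerate}
The same holds with $\FAL$ and $\PFAL$ in place of $\SAT$ and $\PSAT$.
\end{theorem}

\begin{proof}
Take $r = \T$ for satisfiability and $r = \F$ for falsifiability.

Suppose that $x/H = r$ in an algebra $V$. By Proposition~\ref{prop:value}, $H$
follows a path $P$ with $P : \se(x) = r$. By Proposition~\ref{prop:laws}, $P$ is
repetition-proof if $V$ is in $\rp$, and memorizing if $V$ is in $\mem$.

Conversely, suppose that $P : \se(x) = r$. By Lemma~\ref{lem:self} and
Proposition~\ref{prop:value}, we have $x/P = r$ in $V_\fr$, in $V_\cn$ if $P$ is
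repetition-proof, and in $V_\st$ if $P$ is memorizing. By
Proposition~\ref{prop:member}, the last two algebras are in $\cn$ and $\st$
respectively.

This proves (a.) and all implications from left to right in (b.) and (c.). The
inclusions $\cn \subseteq \rp$ and $\st \subseteq \mem$ close the two cycles.
\end{proof}

The algebras constructed in \cite{veld} are finite. We obtain the same sizes by
discarding unreachable valuations. Call a maximal sequence of adjacent segments
with the same atom a \emph{block}.

\begin{corollary}
Let $P$ be a path with $n$ segments and $m$ blocks, and let $P : \se(x) = r$.
Then $x$ evaluates to $r$ at a valuation of
\begin{enumerate}
\item an algebra with at most $n+1$ valuations;
\item a contractive algebra with at most $m+1$ valuations, if $P$ is
repetition-proof;
\item a static algebra with one valuation, if $P$ is memorizing.
\end{enumerate}
\end{corollary}

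\begin{proof}
Restricting an algebra to a non-empty set closed under derivatives preserves its
laws and the values of formulas. In $V_\fr$ take the suffixes of $P$, and in
$V_\st$ take $\{P\}$. In $V_\cn$ take $\e$ and the suffixes of $P$ that start at
the beginning of a block. This set is closed, because the first occurrence of an
atom in such a suffix again begins a block. Each set contains $P$, and $x/P = r$
as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Implementation in Haskell}\label{sec:haskell}

The satisfiability testers of \cite[Chapter~5]{veld} represent a path as a list
of type \texttt{[(Atom, Bool)]}. For this representation,
Definition~\ref{def:three} takes four lines.
\begin{verbatim}
eval    a p = lookup a p == Just True
derivFr a p = drop 1 p
derivCr a p = dropWhile ((/= a) . fst) p
derivSt a p = p
\end{verbatim}
A satisfying path of the appropriate kind can thus be used as a satisfying
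valuation without any conversion.

\section{Conclusion}\label{sec:concl}

The value of a formula depends only on the paths that a valuation follows
(Proposition~\ref{prop:value}). Every path is followed in some algebra. The paths
followed in repetition-proof algebras are exactly the repetition-proof ones, and
all of these are already followed in the single contractive algebra $V_\cn$.
Likewise, the paths followed in memorizing algebras are exactly the memorizing
ones, and all of these are followed in the static algebra $V_\st$. This is why
the five collections are described by three kinds of paths.

The theorem is in~'t~Veld's, and our passage from algebras to paths rests on the
same idea as in \cite{veld}. The simplification lies in the passage from paths to
algebras, which occupies Sections~4.3 and~4.4 there, some ten pages. Here it
consists of Definition~\ref{def:three}, Proposition~\ref{prop:member} and
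Lemma~\ref{lem:self}, together with a second use of
Proposition~\ref{prop:value}. Norms, norm-based constructors, the contraction of
paths and the notion of a regular formula are no longer needed. Neither are the
splitting of a path along a substitution and the separate induction on formulas
that uses it (Propositions~4.6 and~4.30 of \cite{veld}).

\end{document}
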